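# Privately Learning Nonlinear Structure in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Singhal and Steinke showed that an unknown low-dimensional subspace can be learned under $(\varepsilon,\delta)$-differential privacy with a sample size that does not depend on the ambient dimension $d$. We determine which other structures remove the dependence on $d$, in two settings.

The first is Boolean data. Suppose the records lie in an *unknown* subset of $\{0,1\}^d$ of Littlestone dimension $k$. Then $O(1/\alpha)^{k+3}/\varepsilon$ records suffice to estimate every attribute mean within $\alpha$, up to logarithmic factors that do not involve $d$. For large $d$ the exponent is optimal up to an additive $O(\log k)$. Conversely, a family of sets of unbounded Littlestone dimension requires $\tilde\Omega(d^{1/3})$ records, if it is closed under deleting, permuting and repeating attributes. We also give a polynomial-time algorithm whose sample size and tolerated noise rate are both independent of $d$.

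The second setting is learning $d$ functions from a known class with arbitrary range, under zero-one loss, from one shared sample. A sample size independent of $d$ is possible exactly when the disagreement sets of the class have finite Littlestone dimension. In particular, if one concept from a Boolean class can be learned privately, then any number of them can be learned from a sample of bounded size. All our lower bounds assume that $\delta$ is polynomially small.

## 1 Introduction

Releasing the means of $d$ binary attributes under differential privacy takes about $\sqrt d$ records [BUV14]. The datasets that force this cost are highly random, whereas real attributes tend to be strongly related. An analyst rarely knows those relations in advance, so exploiting them means learning them from the sensitive data.

Singhal and Steinke [SS21] showed that this can be done for linear relations. A $k$-dimensional subspace that contains non-degenerate data can be recovered from $O(k+\log(1/\delta)/\varepsilon)$ records, however large $d$ is. Many simple structures, however, have full linear rank. Examples include one-hot encodings, incidences between points and curves, and rational functions of a few variables. We therefore ask:

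> Which kinds of unknown structure allow a private algorithm to avoid all dependence on the ambient dimension?

We answer this for Boolean data and for functions with many outputs. In both cases the answer is given by the Littlestone dimension $\operatorname{Ldim}$ [Lit88], defined in Section 2. Informally, the only obstruction is a long linear order inside the data.

Throughout, $0<\varepsilon\le1$, $0<\delta\le 1/100$, $0<\alpha<1/2$, and $k,\ell\ge1$ are integers. The letters $C$ and $c$ denote positive absolute constants. Privacy always holds for all inputs. Structural assumptions are used only for accuracy.

### 1.1 Our Contributions: Boolean Data – Exact Case

A dataset $X$ consists of records $x_1,\dots,x_n\in\{0,1\}^d$, with mean $\bar x$. We assume that most records lie in a set of small Littlestone dimension, which is not given to the algorithm. The Boolean points of a $k$-dimensional subspace over any field have dimension at most $k$. The zero patterns of any number of bounded-degree polynomials in boundedly many hidden variables also have bounded dimension, although they can have rank $d$ (Lemma 2.3).

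Besides estimating $\bar x$, we can publish an approximate copy of the dataset. For datasets $X,Y$ of size $n$, let
$$\Delta(X,Y)=\min_{\pi}\ \max_{j\in[d]}\ \frac1n\,\bigl|\{i: x_{ij}\ne y_{\pi(i)j}\}\bigr|,$$
where $\pi$ ranges over permutations of $[n]$. If $\Delta(X,Y)\le\alpha$, then for every $w$ the dataset $Y$ answers all counting queries on $w$ attributes within $w\alpha$.

**Theorem 1.1 (Main Result – Exact Case).** *There are $(\varepsilon,\delta)$-differentially private algorithms with the following guarantees for every $d$. Suppose all but $\alpha n/4$ records lie in some $S\subseteq\{0,1\}^d$ with $\operatorname{Ldim}(S)\le k$.*

*(a) If $n\ge (C/\alpha)^{k+3}\,(\ln^3 n+\ln(1/\delta))/\varepsilon$, then with probability at least $1-\delta$ the first algorithm outputs $v$ with $\|v-\bar x\|_\infty\le\alpha$.*

*(b) If $n\ge (C/\alpha)^{2k+2}\,(\ln^2 n+\ln(1/\delta))/\varepsilon$, then with probability at least $1-\delta$ the second outputs $Y$ with $\Delta(X,Y)\le\alpha$.*

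These algorithms are not efficient, and for subspaces they need far more records than the algorithm of [SS21]. At this level of generality, though, both the exponent in (a) and the assumption are essentially forced.

Call a family $\mathcal S$ of subsets of Boolean cubes *closed* if it is preserved by deleting, permuting and repeating attributes. Formally, if $S\in\mathcal S$ lies in $\{0,1\}^d$ and $\sigma:[d']\to[d]$ is any map, then $\{x\circ\sigma:x\in S\}\in\mathcal S$. Call an algorithm *accurate* on $X$ if it outputs $v$ with $\|v-\bar x\|_\infty\le\alpha$ with probability at least $2/3$.

**Theorem 1.2 (Optimality and Dichotomy).** *Let $\mathcal A$ be $(\varepsilon,\delta)$-differentially private on $n$ records in $\{0,1\}^d$, with $\delta\le1/(100n)$.*

*(a) Let $\alpha\le1/20$ and $d\ge Cn^5$. If $\mathcal A$ is accurate whenever the records lie in a set of Littlestone dimension at most $k$, then*
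$$n\ge\frac1{2\varepsilon}\Bigl(\frac1{10\alpha}\Bigr)^{k-2\log_2k-C}.$$

*(b) Let $\mathcal S$ be a closed family of unbounded Littlestone dimension, and let $d\ge C$. If $\mathcal A$ is accurate whenever the records lie in a member of $\mathcal S$, then $n\ge c\,(d/\ln d)^{1/3}/\varepsilon$.*

So for every closed family, the sample complexity is either bounded in $d$ or at least $d^{1/3-o(1)}$. Logarithmic growth, for example, never occurs.

### 1.2 Our Contributions: Boolean Data – Approximate Case

Next we allow errors in every record. Write $X^j\in\{0,1\}^n$ for the *column* of attribute $j$. Here it is convenient to measure the Littlestone dimension of the set of columns. This is bounded exactly when the dimension of the set of records is bounded (Section 2.1).

**Theorem 1.3 (Main Result – Approximate Case).** *Let $\gamma=\alpha\,2^{-24\ell-5}$ and*
$$n\ge 2^{C\ell^2}\,\alpha^{-(\ell+1)}\,\frac{\ln(1/(\alpha\delta))}{\varepsilon}.\tag{1}$$
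*There is an $(\varepsilon,\delta)$-differentially private algorithm that runs in time $\operatorname{poly}(n,d)$ and has the following guarantee. Suppose there is an unknown $H\subseteq\{0,1\}^n$ with $\operatorname{Ldim}(H)\le\ell$ such that every column is within Hamming distance $\gamma n$ of $H$. Then, with probability at least $1-2\delta$, the algorithm outputs*

- *a partition of the attributes into at most $2^{C\ell^2}\alpha^{-\ell}$ blocks, in which any two attributes of a block agree on all but $\alpha n/2$ records, and*
- *a vector $v$ with $\|v-\bar x\|_\infty\le\alpha$.*

The noise rate $\gamma$ does not shrink with $d$. For real data near a subspace, by contrast, the distance must be polynomially small in $d$ [SS21, Tsf24]. The exponential dependence of $\gamma$ on $\ell$ is necessary, since at noise rate $2^{-\ell}$ the lower bound of Theorem 1.2(b) returns (Proposition 4.4). We do not know whether $2^{C\ell^2}$ can be reduced to $2^{C\ell}$.

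### 1.3 Our Contributions: Functions with Many Outputs

Now let $F$ be a known class of functions from a domain $Z$ to an arbitrary set, such as $\mathbb R$. Each record has the form $(z,f_1(z),\dots,f_d(z))$. The inputs $z$ are drawn independently from an unknown distribution $\mu$, and the targets $f_1,\dots,f_d\in F$ are unknown. Privacy protects the whole record. A learner has *error* $\alpha$ if it returns $g_1,\dots,g_d$ with $\mu(g_j\ne f_j)\le\alpha$ for every $j$. When $F$ consists of linear functions, the records lie in a subspace.

Let $\mathcal D(F)=\{\{z:f(z)\ne g(z)\}:f,g\in F\}$ be the family of disagreement sets.

**Theorem 1.4 (Main Result – Functions).**

*(a) Suppose $\operatorname{Ldim}(\mathcal D(F))\le\ell$ and $n$ satisfies (1). Then for every $d$ there is an $(\varepsilon,\delta)$-differentially private learner that outputs members of $F$ and has error $\alpha$ with probability at least $1-3\delta$. This remains true if, for each $j$, the $j$-th label is corrupted arbitrarily in up to $\alpha 2^{-24\ell-6}n$ records.*

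*(b) Suppose $\operatorname{Ldim}(\mathcal D(F))=\infty$. Then for every $n$ there is a $d$ for which no $(0.1,c/n^3)$-differentially private learner has error $1/32$ with probability $0.95$ from $n$ records. This holds without corruptions and for hypotheses outside $F$.*

Part (a) covers real rational functions of bounded degree in boundedly many variables with no real poles. Their joint graphs are varieties that can span the whole ambient space. Part (b) covers the functions $z\mapsto\max\{0,z-a\}$, whose disagreement sets are half-lines.

For Boolean $F$ we have $\operatorname{Ldim}(\mathcal D(F))=O(\operatorname{Ldim}(F))$ [GGKM21b], and private learnability implies finite Littlestone dimension [ALMM19]. Hence **every privately learnable Boolean class can be privately learned for any number of targets at once, from a sample whose size does not depend on that number.**

For finite classes we also identify the sample size, class by class. Define the *stretch*
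$$U(F)=\sup\ \frac{\mu(f_0\ne f_m)}{\max_{t\in[m]}\mu(f_{t-1}\ne f_t)}.$$
The supremum is over distributions $\mu$ and sequences $f_0,\dots,f_m\in F$ for which the denominator is nonzero.

**Theorem 1.5 (Finite Classes).** *Let $Z$ and $F$ be finite, with $|F|\ge2$, and suppose there are no corruptions.*

*(a) If $n\ge\frac{U(F)}\alpha\cdot\operatorname{poly}(\ln|Z|,\ln|F|,\ln n,\ln(1/\delta),1/\varepsilon)$, then for every $d$ some $(\varepsilon,\delta)$-differentially private learner has error $\alpha$ with probability $0.9$.*

*(b) Let $\delta\le(\varepsilon/(C|F|))^4$. If for every $d$ some $(\varepsilon,\delta)$-differentially private learner has error $\alpha$ with probability $2/3$ from $n$ records, then $n\ge c\,U(F)\ln(1/\delta)/\varepsilon$.*

Thresholds on $T$ points have stretch at least $T$ and $\ell=O(\log T)$. So an exponential dependence on $\ell$ in Theorem 1.4(a) cannot be avoided.

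### 1.4 Related Work

The closest work is [SS21]. Tsfadia [Tsf24] studies its approximate case without distributional assumptions, and Kaplan, Mansour, Moran, Stemmer and Tur [KMMST25] give efficient private algorithms for linear spans. For anisotropic Gaussians, mean estimation can be dimension-free when the covariance is known [DJYZZ24], but in general it cannot when the covariance is unknown [GLSUZ26]. All of these results concern linear structure.

A Boolean class is privately learnable exactly when its Littlestone dimension is finite [ALMM19, BLM20]. The sample complexity is polynomial in that dimension [GGKM21a], and Moran and Yan [MY26] recently obtained a nearly linear bound. A *known* Littlestone class can also be sanitized [BoLM20, GGKM21a]. This gives dimension-free mean estimation when the set $S$ in Theorem 1.1 is public.

Bun, Nissim and Stemmer [BNS16] introduced the private learning of many concepts from one sample. They obtained bounds independent of $d$ for point functions and for parities under the uniform distribution, while their generic learners pay $\sqrt d$. They also proved an $\tilde\Omega(d^{1/3})$ lower bound for thresholds on a domain that grows with $d$, using the fingerprinting code of Boneh and Shaw [BS98]. Theorem 1.2(b) is that argument combined with a theorem of Shelah. What is new in the dichotomy is that there is no other obstruction.

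**Limitations of Prior Work.** A sanitizer needs a public description of the possible records, and in our setting that description is the thing to be learned. It cannot be selected by the ordinary exponential mechanism, because there are $2^d$ possibilities even when $S$ is a single point. Composing $d$ single-concept learners costs a factor of $\sqrt d$. Treating the $d$ targets as one concept does not help in general, since its Littlestone dimension can grow with $d$.

### 1.5 Our Techniques

The exact case starts from an idea in the stable regularity lemma of Malliaris and Shelah [MS14]. The records can be split into large groups on which every attribute is nearly constant. The majority vector of such a group has $d$ bits, but it is insensitive to any one record. We give these vectors a score of sensitivity one. Every vector with positive score is the majority of a few records, by a sparsification like that of Moran and Yehudayoff [MY16]. The number of relevant candidates is therefore independent of $d$, and we can select among them privately.

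The approximate case rests on a geometric property of Littlestone classes (Lemma 4.2): a path with steps of length at most $t$, however many steps it has, ends within distance $2^{O(\ell)}t$ of its start. A qualitative antecedent is the model-theoretic fact that measures for a stable formula are countable mixtures of types [Kei87]. We have not seen the quantitative statement before. It implies that single-linkage clustering of the columns yields clusters of small diameter. A packing bound shows that the clustering stays *exactly* the same over a long range of linkage thresholds, so it can be released without adding noise to it. Theorem 1.4(a) follows by clustering the error patterns of all hypotheses.

The quantitative lower bounds use fingerprinting [BUV14]. For Theorem 1.2(a) we build a sparse code, in the spirit of Tardos [Tar08], whose Littlestone dimension is small.

## 2 Notations, Definitions, and Background Results

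We identify sets with their indicator vectors and write $t_+=\max\{t,0\}$. For infinite classes we make the usual measurability assumptions.

### 2.1 Combinatorial Preliminaries

Let $H\subseteq\{0,1\}^I$. A *tree of depth $h$* is a complete binary tree whose internal nodes are labelled by elements of $I$. A branch $(b_1,\dots,b_h)\in\{0,1\}^h$ that passes through labels $i_1,\dots,i_h$ is *realized* by $x\in H$ if $x_{i_t}=b_t$ for all $t$. The *Littlestone dimension* $\operatorname{Ldim}(H)$ is the largest depth of a tree in which every branch is realized. We set $\operatorname{Ldim}(\emptyset)=-1$.

For nonempty $H$, the Littlestone dimension is at least the VC dimension and at most $\log_2|H|$. If it is finite, then for each $i$ one of the two sets $\{x\in H:x_i=b\}$ has strictly smaller dimension. Otherwise their two trees could be joined under a root labelled $i$. We call this the *splitting property*.

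The next lemma is a standard tree version of Sauer's lemma (cf. [BPS09]).

**Lemma 2.1.** *If $\operatorname{Ldim}(H)\le\ell$, then $H$ realizes at most $4^\ell(5/4)^h$ branches of any tree of depth $h$.*

*Proof.* We use induction on $h$, for all $\ell\ge-1$. The claim is clear if $H$ is empty or $h=0$. Otherwise, the splitting property at the root bounds the count by $(4^\ell+4^{\ell-1})(5/4)^{h-1}$. ∎

**Lemma 2.2.**

*(a) (Assouad [Ass83], with Sauer's lemma.) If at most $n$ records form a set of VC dimension at most $k$, then they have at most $(n+1)^{2^{k+1}}$ distinct columns.*

*(b) (Haussler [Hau95].) A subset of $\{0,1\}^n$ with VC dimension at most $\ell$ and pairwise distances at least $\zeta n$, where $0<\zeta\le 1$, has at most $e(\ell+1)(2e/\zeta)^\ell$ elements.*

*(c) (Shelah; see [Hod97, ALMM19].) For every $m$ there is an $h$ with the following property. If $\operatorname{Ldim}(H)\ge h$, then there are $x_1,\dots,x_m\in H$ and $i_1,\dots,i_m\in I$ with $x_s(i_t)=\mathbf 1[s\le t]$.*

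The pattern in (c) has Littlestone dimension at least $\lfloor\log_2m\rfloor$, and so does its transpose. Thus the dimensions of the records and of the columns are each bounded in terms of the other.

**Lemma 2.3.** *The Boolean points of a $k$-dimensional affine subspace, over any field, have Littlestone dimension at most $k$. For polynomials $p$ of degree at most $s$ in $r$ variables, both the rows and the columns of the matrix $(\mathbf 1[p(z)=0])_{z,p}$ have Littlestone dimension at most $\binom{r+s}{r}$.*

*Proof.* Fixing a non-constant coordinate lowers the affine dimension, which gives the first claim. For the second, take a fully realized tree of depth $h$ and follow the branch on which every answer is "vanishes". The $h$ ways of leaving this branch give $h$ points and $h$ polynomials whose evaluation matrix is triangular with nonzero diagonal. These polynomials are linearly independent. ∎

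Two rational functions $P/Q$ and $P'/Q'$ without poles agree exactly where $PQ'-P'Q$ vanishes. So the lemma also justifies the example after Theorem 1.4.

### 2.2 Privacy Preliminaries

Two datasets are *neighbours* if they differ in one record. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* (DP) [DMNS06] if
$$\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$$
for all neighbours $X,X'$ and events $E$. We use post-processing, basic composition and the Laplace mechanism. We also use *group privacy*: if $X$ and $X'$ differ in at most $G$ records, then
$$\Pr[\mathcal A(X)\in E]\le e^{G\varepsilon}\bigl(\Pr[\mathcal A(X')\in E]+G\delta\bigr).$$
A real function of the dataset has *sensitivity* $s$ if its values on neighbours differ by at most $s$.

### 2.3 Basic Differentially Private Mechanisms

The following is a variant of the large margin mechanism [CHS14] and of GAP-MAX [BDRS18]. We prove the form that we need.

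**Lemma 2.4 (Selection).** *Let $B\ge1$ be an integer. Let $u(X,y)$ have sensitivity $1$ for each candidate $y$, and suppose that for each $X$ only finitely many scores are positive. There is an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. If at most $B$ scores are positive and some score is at least $\frac4\varepsilon\ln(B/\delta^2)$, then it outputs a candidate of positive score with probability at least $1-\delta$.*

*Proof.* Let $\theta(X)$ be the least $\theta\ge0$ such that at most $B$ scores exceed $\theta$. It has sensitivity $1$. Give each candidate the weight
$$w(y)=\exp\bigl(\tfrac\varepsilon4(u(X,y)-\theta(X))_+\bigr)-1,$$
and give an extra outcome $\mathsf{NULL}$ the weight $B/\delta$. Sample an outcome in proportion to its weight.

Let $w'$ be the weights on a neighbour, and let $V,V'$ be the total weights. We have $w(y)+1\le e^{\varepsilon/2}(w'(y)+1)$, and at most $B$ candidates have positive weight. So every set $E$ of outcomes satisfies
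$$w(E)\le e^{\varepsilon/2}w'(E)+(e^{\varepsilon/2}-1)B.$$
Apply this to the set of all candidates and add the weight of $\mathsf{NULL}$, which is at least $B$. This gives $V\le e^{\varepsilon/2}V'$, and by symmetry $V'\le e^{\varepsilon/2}V$. Since $V\ge B/\delta$, we obtain $w(E)/V\le e^\varepsilon w'(E)/V'+\delta$.

Under the accuracy hypothesis, $\theta(X)=0$ and $V\ge B/\delta^2$. Hence $\mathsf{NULL}$ has probability at most $\delta$. ∎

The next result is used only for Theorem 1.5(a).

**Lemma 2.5 (Relative Error Query Release [GGK+25]).** *Let $\mathcal D$ be a family of subsets of a finite set $Z$. For $z_1,\dots,z_n\in Z$, let $\#(D)=|\{i:z_i\in D\}|$. There is an $(\varepsilon,\delta)$-DP algorithm that, with probability at least $0.99$, outputs numbers $a(D)$ such that*
$$\#(D)/2-E\le a(D)\le2\,\#(D)+E\quad\text{for all }D\in\mathcal D.$$
*Here $E=\operatorname{poly}(\ln|Z|,\ln|\mathcal D|,\ln n,\ln(1/\delta),1/\varepsilon)$.*

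## 3 Exact Case

This section proves Theorems 1.1 and 1.2. The *support* of a vector $p\in\{0,1\}^d$ in the dataset $X$ is
$$\operatorname{supp}(X,p)=\max_A\Bigl(|A|-3\max_{j}\bigl|\{i\in A:x_{ij}\ne p_j\}\bigr|\Bigr).$$
The outer maximum is over all $A\subseteq[n]$ with $\operatorname{Ldim}\{x_i:i\in A\}\le k$, including the empty set.

> **Algorithm 1: Private Prototypes.**
>
> 1. Set $\eta=\alpha/8$, $W=(n+1)^{2^{k+1}}$ and $q=\lceil18\ln(2W)\rceil$.
> 2. For the mean, set $m=r=\lceil8\ln(4W)/\alpha^2\rceil$ and $\operatorname{loss}(X,Y)=\|\bar y-\bar x\|_\infty$. For the copy, set $m=n$, $r=\lfloor\eta^{-(k+1)}\rfloor$ and $\operatorname{loss}=\Delta$.
> 3. The candidates are the multisets $Y$ of $m$ vectors in $\{0,1\}^d$ with at most $r$ distinct elements. Their scores are
> $$u(X,Y)=\min\Bigl\{\min_{p\in Y}\operatorname{supp}(X,p),\ \ n\bigl(\alpha-\operatorname{loss}(X,Y)\bigr)\Bigr\}.$$
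> 4. Select $Y$ by Lemma 2.4 with $B=(n^q(m+1))^r$. Return $\bar y$ or $Y$, respectively.

### 3.1 Privacy

**Lemma 3.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Suppose record $i$ changes. If $A$ attains the support of $p$ before the change, then $A\setminus\{i\}$ is admissible afterwards, and its value is smaller by at most $1$. So the support has sensitivity $1$. Both losses have sensitivity $1/n$. Hence $u$ has sensitivity $1$, and Lemma 2.4 applies. ∎

### 3.2 Accuracy

We show that few candidates have a positive score, and then that one has a large score.

**Lemma 3.2.** *For every $X$, at most $B$ candidates have a positive score.*

*Proof.* Let $p$ have positive support, attained by $A$. For every $j$, more than two thirds of the records in $A$ agree with $p_j$. In particular, $p_j$ is determined by the restriction of $X^j$ to $A$. By Lemma 2.2(a), there are at most $W$ such restrictions.

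Draw $q$ independent uniform records from $A$. By Hoeffding's inequality, $p$ fails to be their coordinatewise strict majority with probability at most $We^{-q/18}\le1/2$. Thus $p$ is the majority of some $q$ records, and at most $n^q$ vectors have positive support. A candidate with positive score is specified by at most $r$ of these vectors and their multiplicities. ∎

Call $A\subseteq[n]$ *good* if each attribute takes one value on all but at most $\eta|A|$ records of $A$.

**Lemma 3.3 (after [MS14]).** *If $A$ is nonempty and $\operatorname{Ldim}\{x_i:i\in A\}\le k$, then $A$ has a good subset of size at least $\eta^k|A|$.*

*Proof.* We use induction on $k\ge0$. For $k=0$ all the records coincide. If $A$ is not good, then some attribute splits it into two parts, each of size more than $\eta|A|$. By the splitting property, one part has dimension at most $k-1$. Apply the induction hypothesis to that part. ∎

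**Lemma 3.4.** *Under the assumption of Theorem 1.1, some candidate has score at least $\eta^{k+1}n/2$.*

*Proof.* Start with the records that lie in $S$. While more than $\eta n$ of them remain, remove a good subset given by Lemma 3.3. This produces disjoint good sets $A_1,\dots,A_T$, each of size at least $\eta^{k+1}n$, with $1\le T\le\eta^{-(k+1)}$. The majority vector $p_t$ of $A_t$ has support at least $(1-3\eta)|A_t|\ge\eta^{k+1}n/2$.

Form $Y_0$ by replacing each record in $A_t$ by $p_t$, and every other record by $p_1$. In each column, the fraction of changed entries is at most $\eta+\eta+\alpha/4=\alpha/2$. So $Y_0$ is the required candidate for the copy.

For the mean, note that column $j$ of $Y_0$ is determined by the restriction of $X^j$ to the records in $S$. So $Y_0$ has at most $W$ distinct columns. Let $Y$ consist of $r$ independent uniform records of $Y_0$. By Hoeffding's inequality, $\|\bar y-\bar y_0\|_\infty>\alpha/4$ with probability at most $2We^{-r\alpha^2/8}\le1/2$. Hence some such $Y$ has loss at most $3\alpha/4$. Since $\alpha n/4\ge\eta^{k+1}n/2$, it has the required score. ∎

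*Proof of Theorem 1.1.* A candidate with positive score has loss less than $\alpha$. By Lemmas 2.4, 3.2 and 3.4, it suffices that
$$\eta^{k+1}n/2\ge\tfrac4\varepsilon\ln(B/\delta^2).$$
The assumed bounds on $n$ give $m\le n$, and we have $q=O(2^k\ln n)$. Therefore $\ln B=O(4^k\alpha^{-2}\ln^3n)$ for the mean, and $\ln B=O(2^k\eta^{-(k+1)}\ln^2n)$ for the copy. In both cases the inequality holds when $C$ is large enough. ∎

### 3.3 Lower Bound

We will use the following form of the fingerprinting argument three times.

**Lemma 3.5 (Tracing).** *Let $\tau_1,\dots,\tau_d$ be independent copies of a random variable $\tau$ with finite range, and let them determine a dataset $X(\tau_1,\dots,\tau_d)$. Call some values of $\tau$ high and some others low, with $\Pr[\tau\text{ high}]=\rho>0$. Suppose that for $i\in[m]$ there are functions $\kappa_i,\phi_i$ of $\tau$ such that:*

1. *if $\kappa_i(\tau_j)=\kappa_i(\tau_j')$ for all $j$, then the two datasets differ in at most $G$ records;*
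2. *$|\phi_i|\le1$, $\mathbb E[\phi_i\mid\kappa_i]=0$ and $\mathbb E\phi_i^2\le\nu$, where $\nu\ge\rho$;*
3. *$\sum_i\phi_i(\tau)=\mathbf 1[\tau\text{ high}]-\mathbf 1[\tau\text{ low}]$.*

*Let an $(\varepsilon,\delta)$-DP algorithm output $b\in\{0,1\}^d$. The probability that $b_j=1$ for all high $\tau_j$ and $b_j=0$ for all low $\tau_j$ is at most*
$$e^{-\rho d/8}+m\,e^{G\varepsilon}\Bigl(e^{-\rho^2d/(16m^2\nu)}+G\delta\Bigr).\tag{2}$$

*Proof.* Except with probability $e^{-\rho d/8}$, at least $\rho d/2$ of the $\tau_j$ are high. If the algorithm also succeeds, then condition 3 gives an $i$ with $\sum_jb_j\phi_i(\tau_j)\ge w$, where $w=\rho d/(2m)$.

Fix $i$. Independently resample each $\tau_j'$ from the law of $\tau$ given $\kappa_i(\tau)=\kappa_i(\tau_j)$. Let $b'$ be the output on the resampled dataset. Given the values $\kappa_i(\tau_j)$, the $\tau_j$ are independent of each other and of $b'$. Jensen's inequality gives $\mathbb E[e^{\lambda\phi_i}\mid\kappa_i]\ge1$. So, for $0\le\lambda\le1$,
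$$\mathbb E\exp\Bigl(\lambda\sum_jb'_j\phi_i(\tau_j)\Bigr)\le\bigl(\mathbb Ee^{\lambda\phi_i}\bigr)^d\le e^{d\lambda^2\nu}.$$
Take $\lambda=w/(2d\nu)\le1$. Then $\sum_jb'_j\phi_i(\tau_j)\ge w$ has probability at most $e^{-w^2/(4d\nu)}$. By condition 1, group privacy transfers this bound from $b'$ to $b$. A union bound over $i$ gives (2). ∎

*Proof of Theorem 1.2.* Split $[n]$ into $m=\lceil\varepsilon n\rceil$ consecutive groups of nearly equal size. Each has at least $n/(2m)$ and at most $G=\lceil n/m\rceil$ records. Records in the same group will be identical. Since $G\varepsilon\le2$ and $mG\le2n$, the term of (2) that involves $\delta$ is at most $2e^2n\delta<0.15$.

Let $b_j=\mathbf 1[v_j>\alpha]$. If $\|v-\bar x\|_\infty\le\alpha$, then $b_j=0$ on zero columns and $b_j=1$ on columns whose mean exceeds $2\alpha$.

**Part (b).** Let $\tau$ be uniform on $\{0,\dots,m\}$, with $0$ low and $m$ high. Let column $j$ equal $1$ exactly on the first $\tau_j$ groups. By Lemma 2.2(c), applied with $m+1$, and by closure, the records always lie in a member of $\mathcal S$.

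Let $\kappa_i$ merge the values $i-1$ and $i$, and let $\phi_i=\mathbf 1[\tau=i]-\mathbf 1[\tau=i-1]$. Lemma 3.5 applies with $\rho=1/(m+1)$ and $\nu=2\rho$. If $d\ge Cm^3\ln(2m)$, then (2) is less than $1/4$, which contradicts accuracy. Hence $m\ge c(d/\ln d)^{1/3}$. For large $d$ this gives $m\ge2$, and so $\varepsilon n\ge m/2$.

**Part (a).** Let $s=\lceil5\alpha m\rceil\le m$. Choose $\tau\in\{0,1\}^m$ by drawing its weight $|\tau|$ uniformly from $\{0,\dots,s\}$ and then drawing a uniform vector of that weight. Weight $0$ is low and weight $s$ is high. Column $j$ takes the value $\tau_j(i)$ on group $i$. A high column has mean at least $s/(2m)>2\alpha$. We use $d_0=Cm^5$ such columns and set the rest to zero.

Let $\kappa_i$ delete coordinate $i$, and define
$$\phi_i(\tau)=\begin{cases}1/|\tau|&\text{if }\tau(i)=1,\\ -1/(m-|\tau|)&\text{if }\tau(i)=0\text{ and }|\tau|<s,\\0&\text{otherwise.}\end{cases}$$
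Suppose the other coordinates have weight $t$. If $t<s$, then the conditional odds that $\tau(i)=1$ are $(t+1):(m-t)$, so $\phi_i$ has conditional mean zero. If $t=s$, then $\phi_i=0$. Moreover,
$$\sum_i\phi_i=\mathbf 1[|\tau|\ge1]-\mathbf 1[|\tau|<s]=\mathbf 1[|\tau|=s]-\mathbf 1[|\tau|=0].$$
So Lemma 3.5 applies with $\rho=1/(s+1)\ge1/(2m)$ and $\nu=1$, and (2) is less than $1/4$. Since $\mathcal A$ is accurate, the records must have Littlestone dimension greater than $k$ with probability more than $0.01$. We show that this forces $m$ to be large.

Suppose the dimension is at least $a+h$. Follow the all-ones branch of a fully realized tree for $a$ steps. Its $a$ labels are distinct, and the subtree below it needs $2^h$ distinct records. So the $m\times d_0$ matrix contains an all-ones submatrix with $2^h$ rows and $a$ columns.

If $s=1$, this is impossible for $a=h=1$, and the dimension is at most $1\le k$. Hence $s\ge2$. It follows that $m\ge2$ and $s/m\le p$, where $p=10\alpha\le1/2$.

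Set $h=\lceil2\log_2k\rceil+C_1$ for a large integer constant $C_1$, and set $a=k+1-h$. Suppose that $m\le p^{-(a-1)}$, which forces $a\ge2$. The probability that such a submatrix exists is at most
$$m^{2^h}d_0^{\,a}\,p^{a2^h}\le p^{2^h}(Cp^{-5a})^a\le C^k\,2^{-(2^h-5k^2)}\le0.01,$$
which is a contradiction. Therefore $\varepsilon n\ge m/2>\frac12p^{-(k-h)}$. ∎

## 4 Approximate Case

This section proves Theorem 1.3. For use in Section 5, we let the attributes be indexed by an arbitrary set $J$, which may be infinite.

For an integer $t\ge0$, join two attributes if their columns differ in at most $t$ records. Let $P_t(X)$ be the partition of $J$ into connected components. It becomes coarser as $t$ grows.

> **Algorithm 2: Private Attribute Clustering.**
>
> 1. Set $\gamma=\alpha2^{-24\ell-5}$ and $N=\lfloor e(\ell+1)(e/\gamma)^\ell\rfloor$.
> 2. Give each partition $P$ of $J$ the score
> $$u(X,P)=\tfrac12\bigl|\{t\in\mathbb Z\cap[4\gamma n,8\gamma n]:P_t(X)=P\}\bigr|.$$
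> 3. Select $P$ by Lemma 2.4 with parameters $(\varepsilon/2,\delta)$ and $B=N$. Stop if the result is $\mathsf{NULL}$ or has more than $N$ blocks.
> 4. Choose one attribute from each block by a fixed rule that depends only on $P$. Add Laplace noise of scale $2N/(\varepsilon n)$ to its mean, and use the result as $v_j$ for the whole block.
> 5. Return $P$ and $v$.

For $J=[d]$, at most $n$ partitions have a positive score, and all of them can be computed in polynomial time.

### 4.1 Privacy

**Lemma 4.1.** *Algorithm 2 is $(\varepsilon,\delta)$-DP.*

*Proof.* Changing one record changes each distance between columns by at most $1$. So for neighbours $X,X'$, the partition $P_{t-1}(X)$ refines $P_t(X')$, which in turn refines $P_{t+1}(X)$.

The values of $t$ counted in $u(X,P)$ form an interval $[a,b]$. For $a<t<b$, the refinements above force $P_t(X')=P$. Thus the count drops by at most $2$, and $u$ has sensitivity $1$. Step 3 is therefore $(\varepsilon/2,\delta)$-DP. Given $P$, the vector of means in Step 4 has $\ell_1$-sensitivity at most $N/n$, so that step is $(\varepsilon/2,0)$-DP. ∎

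### 4.2 Accuracy

Connected components can have large diameter in general. The next lemma rules this out in a Littlestone class.

**Lemma 4.2 (Chains Stay Close).** *Let $I$ be a finite set with a measure $\mu$, and let $\operatorname{dist}(a,b)=\mu\{i:a_i\ne b_i\}$. Let $H\subseteq\{0,1\}^I$ satisfy $\operatorname{Ldim}(H)\le\ell$, and let $t>0$. If consecutive terms of a finite sequence in $H$ are at distance at most $t$, then its endpoints are at distance less than $2^{24\ell}t$.*

*Proof.* Call such a sequence a chain. We prove the following claim by induction on $h$.

> Suppose a chain starts at $a$ and reaches distance at least $8^ht$ from $a$. Then some tree of depth $h$ has at least $(3/2)^h$ branches that are realized by members of $H$ within distance $2\cdot8^ht$ of $a$.

For $h=0$, the empty branch is realized by $a$.

Let $h\ge1$, and let $b$ be the first term of the chain at distance at least $8^ht$ from $a$. Then
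$$8^ht\le\operatorname{dist}(a,b)\le(8^h+1)t.$$
Apply the induction hypothesis to the chain from $a$ to $b$, and to its reversal. This gives trees $T_a$ and $T_b$ of depth $h-1$. For each of the branches counted in them, fix one witness. The witnesses are within $2\cdot8^{h-1}t$ of $a$ and of $b$, respectively.

Draw $i$ from $\mu$ conditioned on $a_i\ne b_i$. Form a tree with root $i$, placing $T_a$ below the edge $a_i$ and $T_b$ below the edge $b_i$. A witness for $T_a$ realizes its extended branch unless it differs from $a$ at $i$. This happens with probability at most
$$\frac{2\cdot8^{h-1}t}{8^ht}=\frac14,$$
and the same holds for $T_b$. So for some $i$, at least $\frac34\cdot2\cdot(3/2)^{h-1}=(3/2)^h$ branches are realized by their witnesses. Every witness is within $(8^h+1+2\cdot8^{h-1})t\le2\cdot8^ht$ of $a$. This proves the claim.

Now suppose the endpoints of a chain are at distance at least $2^{24\ell}t=8^{8\ell}t$. The claim with $h=8\ell$, together with Lemma 2.1, gives $(3/2)^{8\ell}\le4^\ell(5/4)^{8\ell}$. This is false, because $(6/5)^8>4$. ∎

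Under the assumption of Theorem 1.3, fix for each attribute $j$ a *clean column* $h^j\in H$ within distance $\gamma n$ of $X^j$.

**Lemma 4.3.** *For every integer $t\in[4\gamma n,8\gamma n]$, the partition $P_t(X)$ has the following properties.*

*(a) It has at most $N$ blocks.*

*(b) Columns in the same block differ in at most $\alpha n/2$ records.*

*(c) Attributes with the same clean column lie in the same block.*

*Proof.* Columns in different blocks are more than $4\gamma n$ apart, so their clean columns are more than $2\gamma n$ apart. Lemma 2.2(b) now gives (a).

Two attributes in the same block are joined by a path along which the clean columns move by at most $10\gamma n$ per step. By Lemma 4.2, their observed columns are at distance at most $(10\cdot2^{24\ell}+2)\gamma n\le\alpha n/2$. This is (b).

For (c), the two observed columns are at distance at most $2\gamma n\le t$. ∎

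*Proof of Theorem 1.3.* For large enough $C$, condition (1) implies
$$\gamma n\ge\frac{8N}{\varepsilon}\ln(N/\delta^2).$$
As $t$ increases through $[4\gamma n,8\gamma n]$, each change of $P_t(X)$ reduces the number of blocks. By Lemma 4.3(a), at most $N$ partitions occur. The interval contains at least $2\gamma n$ integers, so one partition has score at least $\gamma n/N$.

By Lemma 2.4, with probability at least $1-\delta$ the algorithm selects a partition to which Lemma 4.3 applies. With probability at least $1-\delta$, all the Laplace variables have magnitude at most $2N\ln(N/\delta)/(\varepsilon n)\le\alpha/2$. Together with Lemma 4.3(b), this gives $\|v-\bar x\|_\infty\le\alpha$. ∎

### 4.3 Lower Bound

**Proposition 4.4.** *Let $\delta\le1/(100n)$ and $d\ge C$. Suppose an $(\varepsilon,\delta)$-DP algorithm is accurate whenever all columns are within distance $2^{-\ell}n$ of a set of Littlestone dimension at most $\ell$. Then $n\ge c(d/\ln d)^{1/3}/\varepsilon$.*

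*Proof.* Let $H$ consist of the prefixes of $[n]$ of lengths $\lfloor an/2^\ell\rfloor$, for $a=0,\dots,2^\ell$. Then $\operatorname{Ldim}(H)\le\lfloor\log_2(2^\ell+1)\rfloor=\ell$. Every prefix is within $\lfloor\lceil n/2^\ell\rceil/2\rfloor\le2^{-\ell}n$ of $H$. All columns in the proof of Theorem 1.2(b) are prefixes, so that proof applies. ∎

## 5 Functions with Many Outputs

We write the records as $(z_i,y_{i1},\dots,y_{id})$ and abbreviate $\mathcal D=\mathcal D(F)$.

### 5.1 Privacy and Accuracy

*Proof of Theorem 1.4(a).* Form a Boolean dataset whose attributes are indexed by $J=\{0\}\cup([d]\times F)$. Column $0$ is zero. Column $(j,g)$ is the error pattern $(\mathbf 1[g(z_i)\ne y_{ij}])_{i\in[n]}$. Run Algorithm 2 with $\alpha/2$ in place of $\alpha$, so that $\gamma=\alpha2^{-24\ell-6}$. For each $j$, use a fixed rule to choose $g_j\in F$ such that $(j,g_j)$ lies in the block of $0$. If there is no such function, output a default.

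Each record determines one row of the Boolean dataset. So privacy follows from Lemma 4.1 and post-processing.

Let $H$ be the set of traces of $\mathcal D$ on $z_1,\dots,z_n$. Then $\operatorname{Ldim}(H)\le\ell$. Column $(j,g)$ is within $\gamma n$ of the trace of $\{g\ne f_j\}$, which we take as its clean column. With probability at least $1-2\delta$, the selected partition satisfies Lemma 4.3.

The attributes $0$ and $(j,f_j)$ have the same clean column. So $g_j$ exists, by Lemma 4.3(c). By Lemma 4.3(b), it disagrees with the labels on at most $\alpha n/4$ records. It therefore disagrees with $f_j$ on at most $\alpha n/2$ of the inputs.

Finally, $\mathcal D$ has VC dimension at most $\ell$, and (1) gives $n\ge C(\ell+\ln(1/\delta))/\alpha^2$. By VC uniform convergence, with probability at least $1-\delta$ every set in $\mathcal D$ has empirical measure within $\alpha/2$ of its true measure. This single event gives $\mu(g_j\ne f_j)\le\alpha$ for all $j$. ∎

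### 5.2 Lower Bound

We use the following theorem of Alon, Livni, Malliaris and Moran [ALMM19]. Suppose a $(0.1,c/n^3)$-DP algorithm, proper or not, learns thresholds on $[T]$ from $n$ examples, to error $1/16$ with probability $15/16$. Then $n=\Omega(\log^*T)$.

*Proof of Theorem 1.4(b).* Fix $n$, and choose $T$ so large that no such threshold learner exists. Apply Lemma 2.2(c) to $\mathcal D$ and reverse both orders. This gives points $z^1,\dots,z^{T+1}$ and pairs $f_t,g_t\in F$, for $t\in[T]$, such that
$$f_t(z^a)\ne g_t(z^a)\iff a\le t.$$
Choose an integer $r$ with $T2^{1-r}\le0.01$. Set $R=r4^{T+1}$ and $d=TR$. Suppose that a learner as in the statement exists for this $d$. We use it to learn thresholds.

Index the outputs by $(t,s)\in[T]\times[R]$. Choose the target of output $(t,s)$ to be $f_t$ or $g_t$ by an independent fair coin. Given a threshold example $(a,\mathbf 1[a\ge\theta])$, use the input $z^a$ if its label is $1$, and $z^{T+1}$ otherwise. Attach the values of all the targets at that input, and run the learner.

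Define the *signature* of the hypothesis for $(t,s)$ to be the pair of subsets of $\{z^1,\dots,z^{T+1}\}$ on which it agrees with $f_t$ and with $g_t$. Predict $0$ at $t$ if two outputs $(t,s)$ and $(t,s')$ have different coins and the same signature. Otherwise predict $1$. This procedure is private, because each example determines one record.

Let $t<\theta$. Then $f_t$ and $g_t$ agree on every input used, so the $R$ coins for $t$ are independent of the learner's output. Some $r$ of these $R$ hypotheses share a signature. Their coins are all equal with probability $2^{1-r}$. Hence, with probability at least $0.99$, we predict $0$ at every $t<\theta$.

Now suppose the learner has error $1/32$ and we predict $0$ at some $t\ge\theta$. Then one hypothesis is within $1/32$ of both $f_t$ and $g_t$, so $\Pr[\theta\le a\le t]\le1/16$. Taking the largest such $t$ shows that these mistakes have total probability at most $1/16$.

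We have learned thresholds to error $1/16$ with probability at least $0.94>15/16$. This contradicts the choice of $T$. ∎

### 5.3 Finite Classes

Write $U=U(F)$. Applying Lemma 4.2 to the sets $\{f_0\ne f_t\}$ shows that $U\le2^{24\ell}$ whenever $\operatorname{Ldim}(\mathcal D)\le\ell$.

*Proof of Theorem 1.5(a).* We describe a $(2\varepsilon,2\delta)$-DP algorithm, after which the parameters can be halved. Let $K=\lceil\frac8\varepsilon\ln(1/\delta)\rceil$. Apply Lemma 2.5 to $\mathcal D$ and the inputs $z_i$. Join $f,g\in F$ if $a(\{f\ne g\})\le2K+E$. The connected components of this graph are now public.

The candidates are the $d$-tuples of components. For such a tuple, let $\operatorname{del}$ be the least number of records whose deletion makes the $j$-th labels consistent with some member of the $j$-th component, for every $j$. The score $(K-\operatorname{del})_+$ has sensitivity $1$. Select a tuple by Lemma 2.4 with $B=1$, and return a fixed member $g_j$ of each selected component. Privacy follows by composition.

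Suppose the guarantee of Lemma 2.5 holds. Then functions in different components disagree on more than $K$ inputs. So the tuple that contains the targets has score $K$, and every other tuple has score $0$. The correct tuple is selected with probability at least $1-\delta$.

Joined functions disagree on at most $4K+4E$ inputs. Apply the definition of $U$ to the empirical distribution. It shows that $g_j$ and $f_j$ disagree on at most $U(4K+4E)\le\alpha n/2$ inputs. By a Chernoff bound, every $D\in\mathcal D$ with $\mu(D)>\alpha$ contains more than $\alpha n/2$ inputs, except with probability $|F|^2e^{-\alpha n/8}\le0.01$. The claim follows. ∎

*Proof of Theorem 1.5(b).* Take a distribution and a sequence $f_0,\dots,f_m$ whose ratio is at least $U/2$. After removing loops we have $m<|F|$. Condition the distribution on $\{f_0\ne f_m\}$. The resulting $\mu$ satisfies
$$\mu(f_0\ne f_m)=1\qquad\text{and}\qquad\mu(f_{t-1}\ne f_t)\le2/U\ \text{ for all }t.$$

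Let $G=\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor$, which is at least $\ln(C|F|)$. Suppose that $n\le UG/(2e^3)$. Each set $\{f_{t-1}\ne f_t\}$ contains $G$ or more of the inputs with probability at most $(2en/(UG))^G\le e^{-2G}$. So with probability at least $0.99$, all of these sets contain at most $G$ inputs. Fix inputs with this property.

Let target $j$ be $f_{\tau_j}$, where the $\tau_j$ are independent and uniform on $\{0,\dots,m\}$. Let $b_j=\mathbf 1[\mu(g_j\ne f_m)\le\alpha]$. Since $\alpha<1/2$, a learner with error $\alpha$ has $b_j=1$ when $\tau_j=m$ and $b_j=0$ when $\tau_j=0$.

Use $\kappa_i$ and $\phi_i$ as in the proof of Theorem 1.2(b). Exchanging the targets $f_{i-1}$ and $f_i$ in any number of outputs changes at most $G$ records, so Lemma 3.5 applies. As $d\to\infty$, the bound (2) tends to
$$me^{G\varepsilon}G\delta\le\frac{|F|\,\delta^{1/2}\ln(1/\delta)}{2\varepsilon}\le\frac{|F|\,\delta^{1/4}}{\varepsilon}\le\frac1C.$$
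For large $d$, the learner therefore succeeds with probability less than $2/3$. Hence $n>UG/(2e^3)$. ∎
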